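# Boundedness of the partial symmetric regularized ADMM for split feasibility problems with unbounded non-convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for the partial symmetric regularized alternating direction method of multipliers for the split feasibility problem $x\in C$, $Ax\in Q$ start from a bounded sequence. We ask when the sequence is bounded if neither the rank of $A$ nor the size of the penalty is restricted. Let $C$ be compact and convex, and let the dual step sizes satisfy $0<\gamma+s<2$ and $(1-\gamma)(1-s)\ge-1$. If $Q$ is a finite union of possibly unbounded polyhedra, then, for every $A$, every penalty and every positive semidefinite regularizer, the primal-dual sequence is bounded if and only if the range of $A$ meets the convex hull of $Q$. In particular, it is bounded for every consistent problem. This statement is false for every other pair of step sizes. When $A$ has full row rank, boundedness holds for every penalty and every closed semi-algebraic $Q$, but not for every closed $Q$. For $\gamma,s\le1$, the set $C$ may be unbounded under a recession condition. The main tool is a lemma that contains both the perceptron cycling theorem and Meshulam's theorem on products of exact projections.

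**Keywords:** non-convex split feasibility problems; alternating direction method of multipliers; bounded multipliers; unions of polyhedra; perceptron cycling theorem

**Mathematics Subject Classification:** 47J25, 65K05, 90C26

## 1. Introduction

Given closed sets $C\subseteq\mathbb R^n$, $Q\subseteq\mathbb R^m$ and a matrix $A\in\mathbb R^{m\times n}$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for
$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$
Sparsity, rank, integrality and complementarity constraints make $Q$ non-convex. For this case Gibali, Sabach and Voldman [2] applied the alternating direction method of multipliers (ADMM) to the model
$$\min\ d_C^2(x)+\delta_Q(y)\quad\text{s.t.}\quad Ax=y. \tag{1.2}$$
Zhao, Li, Pan and Tan [3] introduced a variant with two multiplier updates and a proximal term in the $y$-step, the partial symmetric regularized ADMM (PSRADMM).

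The convergence theorems of [3] concern bounded sequences. Boundedness is derived in [3, Lemma 7] from full row rank of $A$, lower bounds on the penalty and the regularizer, and a coercivity condition that forces $C$ to be bounded. The general non-convex theory [4–7] follows the same pattern. It obtains boundedness from the descent of a merit function, which requires a range condition and a large penalty. Without a range condition the method can cycle [4], so no such descent is available. This leads to our question: *which properties of $C$, $A$ and $Q$ keep the sequence bounded when the rank and penalty conditions are removed?*

The closest result we know concerns the Douglas–Rachford method for a hyperplane and a finite set. Bauschke, Dao and Lindstrom [8, Proposition 3.1] showed that it is bounded if the set has points on both sides, and unbounded if the set lies strictly on one side. Half-spaces are treated in [9]. When $Q$ is finite, the component of the multiplier in $\ker A^T$ performs a perceptron iteration. The natural tool is then the cycling theorem of Block and Levin [10, 11], as in the analysis of herding [12].

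That theorem needs bounded steps, whereas sets of sparse vectors are unbounded, and $y^k$ can be as large as the multiplier. The theorem of Meshulam [13], extended to polyhedra by Bauschke and Tung [14], allows unbounded steps, but they must be relaxed projections. In ADMM, a piece of $Q$ that misses the range of $A$ produces a map with no fixed point, so this theorem does not apply either. We prove a lemma that allows both kinds of steps at once.

Under Assumption 1 below, which puts no lower bound on the penalty or the regularizer, we obtain the following.

1. If $Q$ is a finite union of polyhedra, the sequence is bounded exactly when $\operatorname{range}A\cap\operatorname{conv}Q\ne\emptyset$ (Theorem 1).
2. The sequence is also bounded if $A$ has full row rank and $Q$ is semi-algebraic, or if $Q$ is a cone and $\operatorname{range}A+\operatorname{conv}Q=\mathbb R^m$ (Theorem 2).
3. For bounded $C$, the step size region in Theorem 1 is exact, including its boundary (Theorem 3).

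Section 2 collects notation and two auxiliary facts. Section 3 states the algorithm and proves boundedness. Section 4 treats the step sizes, and Section 5 gives examples showing that the geometric hypotheses cannot be omitted.

## 2. Preliminaries

We write $d_S$, $\delta_S$ and $P_S$ for the distance function, the indicator function and the nearest point map of a closed set $S$. Also, $\|y\|_G^2=y^TGy$ and $a_+=\max\{a,0\}$. The letter $c$ denotes a positive constant that may change from line to line. It may depend on the data and the starting point, but not on the iteration index.

**Definition 1.** The *asymptotic cone* $S^\infty$ is the set of limits of sequences $\tau_js_j$ with $s_j\in S$ and $\tau_j\downarrow0$. A vector $\nu$ is a *proximal normal* to $S$ at $y\in S$ if $\langle\nu,q-y\rangle\le c\|q-y\|^2$ for some $c$ and all $q\in S$.

A polyhedron is a nonempty intersection of finitely many closed half-spaces. It is the sum of the convex hull of a finite set and a finitely generated cone [18, Theorem 19.1].

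**Lemma 1.** If $C^\infty\cap A^{-1}(Q^\infty)=\{0\}$, then $\|x\|\le c\,(1+d_C(x)+d_Q(Ax))$ for all $x$.

*Proof.* Otherwise there are $x_j$ with $\|x_j\|>j(1+d_C(x_j)+d_Q(Ax_j))$. Any cluster point of $x_j/\|x_j\|$ is a unit vector in $C^\infty\cap A^{-1}(Q^\infty)$. □

The next fact is a standard consequence of definable choice and the monotonicity theorem [19].

**Lemma 2.** Let $Q$ be closed and semi-algebraic, and let $\varepsilon>0$. There is $R$ such that $|\langle\nu,y\rangle|\le\varepsilon\|\nu\|\|y\|$ whenever $y\in Q$, $\|y\|\ge R$ and $\nu$ is a proximal normal at $y$.

*Proof.* The pairs $(y,\nu)$ with $\nu$ a unit proximal normal at $y$ and $|\langle\nu,y\rangle|>\varepsilon\|y\|$ form a semi-algebraic set. Suppose it is unbounded. Then it contains a semi-algebraic curve $(y(\tau),\nu(\tau))$ with $\|y(\tau)\|=\tau$, defined and $C^1$ for large $\tau$. The vector $y(\tau)/\tau$ converges. Each coordinate of $y'(\tau)$ has a limit in $[-\infty,\infty]$, so l'Hôpital's rule gives $y'(\tau)-y(\tau)/\tau\to0$. Since the curve $y$ lies in $Q$, we have $\langle\nu(\tau),y'(\tau)\rangle=0$. Hence $\langle\nu(\tau),y(\tau)\rangle/\tau\to0$, a contradiction. □

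## 3. Boundedness for non-convex split feasibility problems

**Algorithm 1** (PSRADMM [3]). Choose $\beta>0$, a symmetric $m\times m$ matrix $G\succeq0$, step sizes $\gamma,s$ and a starting point. Generate $\omega^k=(x^k,y^k,\lambda^k)$ by
$$
\begin{cases}
y^{k+1}\in\arg\min_{y\in Q}\big\{-\langle\lambda^k,Ax^k-y\rangle+\frac\beta2\|Ax^k-y\|^2+\frac12\|y-y^k\|_G^2\big\},\\
\lambda^{k+\frac12}=\lambda^k-\gamma\beta(Ax^k-y^{k+1}),\\
x^{k+1}\in\arg\min_x\big\{d_C^2(x)-\langle\lambda^{k+\frac12},Ax-y^{k+1}\rangle+\frac\beta2\|Ax-y^{k+1}\|^2\big\},\\
\lambda^{k+1}=\lambda^{k+\frac12}-s\beta(Ax^{k+1}-y^{k+1}).
\end{cases}\tag{3.1}
$$
Any minimizers may be selected.

**Assumption 1.** The set $Q$ is nonempty and closed, $C$ is a finite union of nonempty closed convex sets, and $0<\gamma+s<2$. Moreover, one of the following holds:

(a) $\gamma\le1$, $s\le1$ and $C^\infty\cap A^{-1}(Q^\infty)=\{0\}$;

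(b) $C$ is bounded and $(1-\gamma)(1-s)\ge-1$.

**Remark 1.** Lemma 1 makes the $x$-subproblem coercive, so the iteration is well defined. Condition (a) admits the classical steps $(\gamma,s)=(0,1)$ and the steps $\gamma=s=5/6$ tested in [3]. In compressed sensing, take $A=I$, $C=\{x:Bx=b\}$, and let $Q$ be the set of $j$-sparse vectors. The recession condition then says that $\ker B$ contains no nonzero $j$-sparse vector.

Put $\sigma=\gamma+s$, $H=G/\beta$, $V=\operatorname{range}A$, $W=\ker A^T$, and
$$u^k=\lambda^k/\beta,\qquad v^k=Ax^k,\qquad w^k=-P_Wu^k,\qquad \xi^k=u^k+sv^k+(1-s)y^k.$$
The multiplier updates give
$$w^{k+1}=w^k-\sigma P_Wy^{k+1},\qquad \xi^{k+1}=\xi^k-\sigma v^k+(1+\gamma)y^{k+1}-(1-s)y^k. \tag{3.2}$$
Define $\nu^{k+1}=v^k-u^k-y^{k+1}-H(y^{k+1}-y^k)$. Optimality of $y^{k+1}$ means that
$$\langle\nu^{k+1},q-y^{k+1}\rangle\le\tfrac12\|q-y^{k+1}\|_{I+H}^2\qquad\text{for all }q\in Q. \tag{3.3}$$
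For $k\ge1$, let $p^k$ be the projection of $x^k$ onto a nearest convex piece of $C$. The point $x^k$ also solves the $x$-subproblem with $C$ replaced by this piece. Therefore
$$2(x^k-p^k)=\beta A^Tg^k,\qquad g^k:=\xi^k-v^k=u^k-(1-s)(v^k-y^k). \tag{3.4}$$

Our first estimate measures energy from the origin rather than from a solution. Case 1 of its proof is the familiar computation for convex symmetric ADMM (compare [15]). Case 2 extends to two dual steps the passivity argument that Tao [16] used for a quadratic block with $\gamma=0$.

**Lemma 3.** Under Assumption 1 there are numbers $t_k\ge0$ and $\rho_k\ge1$ such that, for $k\ge3$,
$$t_k+\|x^k\|+\|y^{k+1}\|+\|P_Vu^k\|+\|\nu^{k+1}-w^k\|\le c\rho_k, \tag{3.5}$$
$$\|w^{k+1}\|^2+t_{k+1}^2\le\|w^k\|^2+t_k^2-2\sigma\langle\nu^{k+1},y^{k+1}\rangle-\tfrac13\rho_k^2+c. \tag{3.6}$$

*Proof.* It suffices to find $S_k,\Delta_k\ge0$ such that
$$\|w^{k+1}\|^2+S_{k+1}\le\|w^k\|^2+S_k-2\sigma\langle\nu^{k+1},y^{k+1}\rangle-\Delta_k+c, \tag{3.7}$$
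$$S_k+\|x^k\|^2+\|y^k\|^2+\|y^{k+1}\|^2+\|P_Vu^k\|^2\le c\,(1+\Delta_{k-2}+\Delta_{k-1}+\Delta_k). \tag{3.8}$$
Indeed, we can then take $\rho_k^2=1+\Delta_{k-2}+\Delta_{k-1}+\Delta_k$ and $t_k^2=S_k+\frac23\Delta_{k-1}+\frac13\Delta_{k-2}$.

**Case 1: condition (a) holds.** Let $\phi^k=u^k-\gamma v^k$. Then $P_W\phi^k=-w^k$ and
$$
\begin{aligned}
\phi^{k+1}&=\phi^k-\sigma(v^{k+1}-y^{k+1}),\\
\nu^{k+1}&=(1-\gamma)v^k-y^{k+1}-\phi^k-H(y^{k+1}-y^k),\\
g^{k+1}&=\phi^k+(1+\gamma)y^{k+1}-v^{k+1}.
\end{aligned}
$$
For $E_k=\|\phi^k\|^2+\sigma(1-\gamma)\|v^k\|^2+\sigma\|y^k\|_H^2$, expanding the squares gives
$$
\begin{aligned}
E_k-E_{k+1}={}&2\sigma\langle\nu^{k+1},y^{k+1}\rangle+2\sigma\langle g^{k+1},v^{k+1}\rangle+\sigma\|y^{k+1}-y^k\|_H^2\\
&+\sigma(1-s)\|v^{k+1}-y^{k+1}\|^2+\sigma(1-\gamma)\|v^k-y^{k+1}\|^2 .
\end{aligned}
$$
Fix one point in each convex piece of $C$. Comparing $p^k$ with the point in its piece gives $\langle x^k-p^k,p^k\rangle\ge-c\,d_C(x^k)$. By (3.4),
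$$\tfrac\beta2\langle g^k,v^k\rangle=\langle x^k-p^k,x^k\rangle\ge\tfrac12d_C^2(x^k)-c.$$
Thus (3.7) holds with $S_k=E_k-\|w^k\|^2\ge0$ and
$$\Delta_k=\tfrac{2\sigma}\beta d_C^2(x^{k+1})+\sigma(1-s)\|v^{k+1}-y^{k+1}\|^2+\sigma(1-\gamma)\|v^k-y^{k+1}\|^2 .$$

Since $\sigma<2$, either $s<1$ or $\gamma<1$. If $s<1$, Lemma 1 gives $\|x^{k+1}\|^2+\|y^{k+1}\|^2\le c(1+\Delta_k)$. If $\gamma<1$, it gives $\|x^k\|^2+\|y^{k+1}\|^2\le c(1+\Delta_{k-1}+\Delta_k)$. Finally, $A^T$ is injective on $V$, so (3.4) gives $\|P_Vu^k\|\le c(d_C(x^k)+\|x^k\|+\|y^k\|)$. This proves (3.8).

**Case 2: condition (b) holds and (a) fails.** Then $\kappa:=-(1-\gamma)(1-s)$ lies in $(0,1]$. The symmetric matrix $M=\beta A(2I+\beta A^TA)^{-1}A^T$ has kernel $W$, and its eigenvalues on $V$ lie in $(0,1)$. Since $C$ is bounded, (3.4) gives
$$x^k=\beta(2I+\beta A^TA)^{-1}A^T\xi^k+O(1),\qquad v^k=M\xi^k+O(1).$$
Define $\eta^k\in V$ by $\eta^0=0$ and $\eta^{k+1}=(I-\sigma M)\eta^k+P_Vy^{k+1}$. The matrix $I-\sigma M$ is a strict contraction on $V$. Comparison with (3.2) therefore yields
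$$P_V\xi^k=(1+\gamma)\eta^k-(1-s)\eta^{k-1}+O(1). \tag{3.9}$$
Put
$$\mu^{k+1}=u^k+y^{k+1}-v^k=\xi^k-(1+s)v^k-(1-s)y^k+y^{k+1},$$
so that $-\nu^{k+1}=\mu^{k+1}+H(y^{k+1}-y^k)$. On $W$, (3.2) gives
$$2\sigma\langle P_W\mu^{k+1},y^{k+1}\rangle=\|w^{k+1}\|^2-\|w^k\|^2+\sigma(2-\sigma)\|P_Wy^{k+1}\|^2. \tag{3.10}$$

On $V$, use an orthonormal eigenbasis of $M$ and fix a coordinate with eigenvalue $a$. Denote the coordinates of $\eta^{k+1},\eta^k,\eta^{k-1}$ by $\eta_+,\eta,\eta_-$, and set $\delta_+=\eta_+-\eta$ and $\delta=\eta-\eta_-$. By (3.9), the coordinates of $y^{k+1}$ and $\mu^{k+1}$ are $y$ and $\hat\mu+O(1)$, where
$$y=\delta_++\sigma a\eta,\qquad \hat\mu=\delta_++\sigma(1-a)\eta+\kappa a\delta .$$
Write $\simeq$ for equality up to a term $F(\eta_+,\eta)-F(\eta,\eta_-)$, with $F$ a quadratic form. We have
$$\eta\delta_+\simeq-\tfrac12\delta_+^2,\quad \eta\delta\simeq\tfrac12\delta_+^2,\quad \delta\delta_+\simeq\tfrac12(\eta_+-\eta_-)^2-\delta_+^2,\quad \eta^2\simeq\tfrac14\delta_+^2+\tfrac14(\eta_++\eta)^2 .$$
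Consequently,
$$\hat\mu y\simeq\frac{\kappa a}2(\eta_+-\eta_-)^2+\frac{\sigma^2a(1-a)}4(\eta_++\eta)^2+\frac{(2-\sigma a)\big(2-2\kappa a-\sigma(1-a)\big)}4\,\delta_+^2 .$$
All three coefficients are positive, because $2-2\kappa a-\sigma(1-a)\ge(2-\sigma)(1-a)$. Hence there are a quadratic form $F$ and $\varepsilon>0$ such that, for all real $\eta_+,\eta,\eta_-$,
$$\hat\mu y\ge F(\eta_+,\eta)-F(\eta,\eta_-)+\varepsilon(\eta_+^2+\eta^2). \tag{3.11}$$
The form $F$ is nonnegative. To see this, continue any pair $(\eta,\eta_-)$ by the rule $\eta_+=(1-\sigma a)\eta$. Then $y=0$, so $F$ is nonincreasing along a sequence of pairs that tends to zero.

Let $S_k=\sigma\|y^k\|_H^2+2\sigma\sum_iF_i(\eta_i^k,\eta_i^{k-1})$, with one form $F_i$ for each coordinate. Let $\Delta_k$ be a sufficiently small positive multiple of $\|P_Wy^{k+1}\|^2+\|\eta^{k+1}\|^2+\|\eta^k\|^2$. Add (3.10), the inequalities (3.11) multiplied by $2\sigma$, and
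$$2\sigma\langle H(y^{k+1}-y^k),y^{k+1}\rangle\ge\sigma\|y^{k+1}\|_H^2-\sigma\|y^k\|_H^2.$$
The $O(1)$ terms cost at most $c\|y^{k+1}\|\le c\sqrt{\Delta_k}\le\Delta_k+c$. This gives (3.7), and (3.8) follows from (3.9). □

The term $\langle\nu^{k+1},y^{k+1}\rangle$ in (3.6) can be negative and of order $\rho_k^2$, so the energy need not decrease. For unions of polyhedra we replace it by a different Lyapunov function.

**Definition 2.** Let $E$ be a Euclidean space, $\mathcal B\subset E$ a finite set, $\mathcal L$ a finite family of subspaces of $E$, and $K\ge1$. Let $z=(w,t)$ and $z'=(w',t')$ belong to $E\times[0,\infty)$. We call $z\to z'$ a *move of size* $\rho\ge1$ if there are $L\in\mathcal L$, $r\in L$ and $\theta_b\in[0,K]$, $b\in\mathcal B$, such that:

(M1) $w'=w-r-\sum_b\theta_bb$;

(M2) $\max\{t,t',\|r\|,\|P_Lw\|\}\le K\rho$, and $\langle w,b\rangle\ge-K\rho^2$ whenever $\theta_b>0$;

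(M3) $\|w-r\|^2+t'^2\le\|w\|^2+t^2-\rho^2/K+K$.

Perceptron steps [10] are moves with $r=0$, $t=t'=0$ and $\rho=1$. Projections onto finitely many affine subspaces [13] are moves with all $\theta_b=0$, $t=t'=0$ and $\rho=\max\{1,\|P_Lw\|\}$. The next lemma thus contains both boundedness theorems. As in [10, 13], the proof is an induction on the dimension. Lyapunov functions that are flat in prescribed directions also occur in the Skorokhod problem [17].

**Lemma 4** (Cycling lemma). There are a Lipschitz function $\Psi$ on $E\times[0,\infty)$ with $\Psi(z)\ge\|z\|$, and constants $\varepsilon,D>0$, such that every move of size $\rho$ satisfies
$$\Psi(z')\le\Psi(z)-\varepsilon(\rho-D)_+ . \tag{3.12}$$

*Proof.* Put $K_1=K\sum_b\|b\|$ and $K_2=2K+K_1$. Every move satisfies
$$\|z'-z\|\le K_2\rho,\qquad \|z'\|\le\|z\|+\sqrt K+K_1 .$$
In particular, $\|z\|$ is large whenever $\|z'\|$ is large. For fixed $\tau>0$, if $\rho\ge\tau\|z\|$ and $\|z'\|$ is sufficiently large, then (M1) and (M3) give
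$$\|z'\|\le\Big(\|z\|^2-\frac{\rho^2}{2K}\Big)^{1/2}+K_1\le\|z\|-\frac{\tau\rho}{4K}+K_1\le\|z\|-\frac{\tau\rho}{5K}. \tag{3.13}$$
We use induction on $\dim E$. If $E=\{0\}$, Steps 1 and 2 are vacuous and Step 3 proves the claim.

**Step 1: a function adapted to one direction.** Fix a unit vector $e\in E$ and put $\pi z=(P_{e^\perp}w,t)$. Apply the induction hypothesis to $e^\perp$, the set $\mathcal B\cap e^\perp$, the members of $\mathcal L$ contained in $e^\perp$, and the same $K$. It provides $\Psi_e,\varepsilon_e,D_e$. Let $\ell$ be a Lipschitz constant of $\Psi_e$.

Choose $\tau\in(0,1]$ such that $\|P_Le\|>(1+2K)\tau$ for all $L\in\mathcal L$ not contained in $e^\perp$, and $|\langle b,e\rangle|\ge2\tau\|b\|$ for all $b\in\mathcal B\setminus e^\perp$. Let
$$\Gamma=\{z:\|\pi z\|\le\tau\langle w,e\rangle\}.$$
On $\Gamma$ we have $\|z\|\le2\langle w,e\rangle$. For $\alpha\in(0,1]$ with $\alpha\ell\le\tau$, define
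$$\Phi_e(z)=(1+\alpha)\big(\langle w,e\rangle+\alpha\Psi_e(\pi z)\big).$$

Consider a move with $z\in\Gamma$ and $\rho\le\tau\|z\|$. Its subspace $L$ lies in $e^\perp$, since otherwise
$$\|P_Lw\|\ge(\|P_Le\|-\tau)\langle w,e\rangle>K\tau\|z\|\ge K\rho .$$
It follows that
$$\pi z\ \to\ \Big(P_{e^\perp}w-r-\sum_{b\in\mathcal B\cap e^\perp}\theta_bb,\ t'\Big)$$
is a move of size $\rho$ in $e^\perp$. Its endpoint is within $\sum_{b\notin e^\perp}\theta_b\|b\|$ of $\pi z'$. Therefore
$$\frac{\Phi_e(z')-\Phi_e(z)}{1+\alpha}\le-\alpha\varepsilon_e(\rho-D_e)_++\sum_{b\notin e^\perp}\theta_b\big(\alpha\ell\|b\|-\langle b,e\rangle\big).$$
The terms with $\langle b,e\rangle>0$ are nonpositive, and the others sum to at most $2K_1$. Moreover, if $\theta_b>0$ and $\langle b,e\rangle<0$, then (M2) forces
$$K\rho^2\ge-\langle w,b\rangle\ge\tfrac12\tau\|b\|\|z\|.$$
So a positive term occurs only when $\rho$ is at least a fixed multiple of $\|z\|^{1/2}$. For sufficiently large $\|z\|$ we conclude that
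$$\Phi_e(z')\le\Phi_e(z)-\tfrac12\alpha\varepsilon_e(\rho-D_e)_+ . \tag{3.14}$$

**Step 2: the choice of $\alpha$.** With $\ell'=1+2\ell+2\Psi_e(0)$, we have
$$\Phi_e(z)\le\langle w,e\rangle+\alpha\ell'\|z\|\qquad\text{for }\|z\|\ge1. \tag{3.15}$$
The set $\Gamma$ is a conic neighborhood of $(e,0)$. Hence there is $\tau'\in(0,\tau]$ such that, for $z'\ne0$, the inequalities
$$\langle w',e\rangle\ge(1-\tau')\|z'\|,\qquad\|z'-z\|\le K_2\tau'\|z\|$$
imply $z\in\Gamma$. Fix $\alpha=\alpha_e$ as in Step 1 and with $\alpha\ell'\le\tau'^2/(10K)$.

We claim that there is $\varepsilon_e'>0$ such that every move with $\|z'\|$ sufficiently large and $\Phi_e(z')\ge\|z'\|$ satisfies
$$\Phi_e(z')\le\max\{\Phi_e(z),\|z\|\}-\varepsilon_e'(\rho-D_e)_+ . \tag{3.16}$$
If $\rho<\tau'\|z\|$, then (3.15) and the choice of $\tau'$ give $z\in\Gamma$, and (3.14) applies. If $\rho\ge\tau'\|z\|$, then (3.13) gives $\|z'\|\le\|z\|\le\rho/\tau'$. Together with (3.15), this yields
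$$\Phi_e(z')\le\|z'\|+\frac{\alpha\ell'\rho}{\tau'}\le\|z\|-\frac{\tau'\rho}{10K}.$$
This proves the claim.

**Step 3: combining the directions.** The open cone $U_e=\{z:(1+\alpha_e)\langle w,e\rangle>\|z\|\}$ contains $(e,0)$, and $\Phi_e(z)>\|z\|$ on it. Finitely many of these cones, $U_{e_1},\dots,U_{e_J}$, cover the unit sphere of $E\times\{0\}$. By compactness there is $\tau_0>0$ such that $t\ge\tau_0\|z\|$ outside their union. Define
$$\Psi(z)=\max\{N,\ \|z\|,\ \Phi_{e_1}(z),\dots,\Phi_{e_J}(z)\}.$$
Take the constant $N$ so large that $\Psi(z')>N$ makes $\|z'\|$ large enough for the finitely many uses of (3.13) and (3.16) below. There are three possibilities.

- If $\Psi(z')=N$, then $\Psi(z')\le\Psi(z)$. In addition, (M3) gives $\|z\|^2\ge\rho^2/K-K$. Thus $\Psi(z)\ge N+\rho/(2\sqrt K)$ for all sufficiently large $\rho$.
- If $\Psi(z')=\Phi_{e_j}(z')>N$ for some $j$, then (3.16) applies.
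- Otherwise $\Psi(z')=\|z'\|>N$ and $z'$ lies in none of the $U_{e_j}$. Then $K\rho\ge t'\ge\tau_0\|z'\|$, so $\|z\|\le(K/\tau_0+K_2)\rho$, and (3.13) applies.

In each case (3.12) holds, for sufficiently small $\varepsilon$ and sufficiently large $D$. □

**Theorem 1** (Unions of polyhedra). Let Assumption 1 hold, and let $Q$ be a finite union of polyhedra. For every $\beta>0$ and $G\succeq0$, the following are equivalent:

(1) $\operatorname{range}A\cap\operatorname{conv}Q\ne\emptyset$;

(2) every sequence $\{\omega^k\}$ generated by Algorithm 1 is bounded;

(3) some such sequence is bounded.

In particular, every sequence is bounded if (1.1) has a solution.

*Proof.* Clearly (2) implies (3). Assume (3). The averages $\bar y^k=k^{-1}\sum_{j=1}^ky^j$ lie in the convex hull of a compact subset of $Q$, and this hull is compact. By (3.2), $P_W\bar y^k\to0$. Any cluster point of $\{\bar y^k\}$ therefore lies in $V\cap\operatorname{conv}Q$, which proves (1).

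Assume (1), and fix a convex combination $\bar q\in V$ of finitely many points of $Q$. Represent each polyhedral piece of $Q$ as $\operatorname{conv}\mathcal V_j+\operatorname{cone}\mathcal R_j$, with $\mathcal V_j$ and $\mathcal R_j$ finite. Fix $k\ge3$ and abbreviate $y=y^{k+1}$, $\nu=\nu^{k+1}$, $w=w^k$ and $\rho=\rho_k$.

Average (3.3) over the points that define $\bar q$. Since $\langle w,\bar q\rangle=0$, (3.5) gives
$$\langle\nu,y\rangle\ge\langle\nu-w,\bar q\rangle-c\rho^2\ge-c\rho^2. \tag{3.17}$$

Choose a piece containing $y$ and write $y=\bar b+\bar a$. Here $\bar b$ is a convex combination of points $b\in\mathcal V_j$, and $\bar a$ is a nonnegative combination of directions $a\in\mathcal R_j$. Call the generators with positive coefficients *active*. By (3.3), $y$ maximizes $\langle\nu,\cdot\rangle$ over this convex piece. Hence the active generators satisfy
$$\langle\nu,a\rangle=0,\qquad\langle\nu,b\rangle=\langle\nu,\bar b\rangle=\langle\nu,y\rangle .$$
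By (3.5) and (3.17), they also satisfy
$$|\langle w,P_Wa\rangle|\le c\rho,\qquad\langle w,P_Wb\rangle\ge-c\rho^2. \tag{3.18}$$

Let $E=W$ and $\mathcal B=\bigcup_jP_W\mathcal V_j$. Let $\mathcal L$ consist of the spans of all subsets of $\bigcup_jP_W\mathcal R_j$. Take for $L$ the span of the projected active directions, and put $r=\sigma P_W\bar a$. Then
$$w^{k+1}=w-r-\sigma P_W\bar b,$$
which is (M1). Since $\bar b$ is bounded, $\|r\|\le c\rho$. Since only finitely many active sets occur, (3.18) gives $\|P_Lw\|\le c\rho$. Furthermore,
$$\|w^{k+1}\|^2\ge\|w-r\|^2-2\sigma\langle w-r,\bar b\rangle\ge\|w-r\|^2-2\sigma\langle\nu,y\rangle-c\rho .$$
When this is inserted into (3.6), the two terms $\langle\nu,y\rangle$ cancel, and we get
$$\|w-r\|^2+t_{k+1}^2\le\|w\|^2+t_k^2-\tfrac14\rho^2+c. \tag{3.19}$$
This is (M3). It also gives $t_{k+1}^2\le t_k^2+2\langle P_Lw,r\rangle+c\le c\rho^2$, which completes (M2).

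Thus $(w^k,t_k)\to(w^{k+1},t_{k+1})$ is a move, for a constant $K$ independent of $k$. By Lemma 4, $\{(w^k,t_k)\}$ is bounded. Then $\{\rho_k\}$ is bounded by (3.19), and $\{\omega^k\}$ is bounded by (3.5). □

**Corollary 1** (Douglas–Rachford method). Let $V$ be a subspace and $Q$ a finite union of polyhedra with $V\cap Q^\infty=\{0\}$. Let $0<\sigma<2$. A sequence satisfying
$$\xi^{k+1}\in\xi^k+\sigma\big(P_Q(2P_V\xi^k-\xi^k)-P_V\xi^k\big)$$
is bounded if and only if $V\cap\operatorname{conv}Q\ne\emptyset$.

*Proof.* Choose $A$ with orthonormal columns spanning $V$, and take $C=\mathbb R^n$, $G=0$, $s=1$, $\gamma=\sigma-1$. Start from $v^0=P_V\xi^0$ and $u^0=P_W\xi^0$. By (3.4), these relations persist for all $k$, so (3.2) is the stated iteration. Apply Theorem 1. □

**Remark 2.** Boundedness alone does not imply convergence. For $A=(1,0)^T$, $C=\{0\}$ and $Q=\{(0,1),(0,-1)\}$, Theorem 1 makes every sequence bounded, although (1.2) has no feasible point. The statement in [3, Theorem 1] that cluster points of bounded sequences are critical therefore needs a further hypothesis, such as a rank condition. What boundedness does give, by summing the multiplier updates, is $\|A\bar x^k-\bar y^k\|=O(1/k)$ for the averaged iterates.

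For two other classes of sets, Lemma 3 suffices without the cycling lemma.

**Theorem 2** (Semi-algebraic sets and cones). Let Assumption 1 hold, and let $\beta>0$ and $G\succeq0$. Every sequence generated by Algorithm 1 is bounded in each of the following cases:

(1) $A$ has full row rank and $Q$ is semi-algebraic;

(2) $Q$ is a cone and $\operatorname{range}A+\operatorname{conv}Q=\mathbb R^m$.

*Proof.* (1) Here $w^k=0$, so $\|\nu^{k+1}\|+\|y^{k+1}\|\le c\rho_k$. By (3.3), $\nu^{k+1}$ is a proximal normal at $y^{k+1}$. For every $\varepsilon>0$, Lemma 2 therefore gives $|\langle\nu^{k+1},y^{k+1}\rangle|\le\varepsilon\rho_k^2+c_\varepsilon$. For small $\varepsilon$, (3.6) becomes
$$t_{k+1}^2\le t_k^2-\tfrac14\rho_k^2+c .$$
Since $t_k\le c\rho_k$, both $\{t_k\}$ and $\{\rho_k\}$ are bounded. The conclusion follows from (3.5).

(2) Taking $q=\tau y^{k+1}$ in (3.3), with $\tau\to1$ from both sides, gives $\langle\nu^{k+1},y^{k+1}\rangle=0$. Thus $Z_k=\|w^k\|^2+t_k^2$ satisfies
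$$Z_{k+1}\le Z_k-\tfrac13\rho_k^2+c.$$
Since $P_W\operatorname{conv}Q=W$, there is a finite set $Q_0\subset Q$ with $\max_{q\in Q_0}\langle w,q\rangle\ge\|w\|$ for all $w\in W$. Applying (3.3) to these points and using (3.5) gives $\|w^k\|\le c\rho_k^2$. Hence $Z_k\le c\rho_k^4$. So $Z_k$ decreases whenever it exceeds a fixed constant, and it never increases by more than $c$. It follows that $\{Z_k\}$, $\{\rho_k\}$ and $\{\omega^k\}$ are bounded. □

Part (2) applies, for instance, when $Q$ is the set of matrices of rank at most $j\ge1$, $C$ is compact and convex, and $A$ is any linear map, such as a Hankel embedding.

## 4. Step size analysis

For bounded $C$, Assumption 1 allows exactly the step sizes in
$$\mathcal D=\{(\gamma,s):0<\gamma+s<2,\ (1-\gamma)(1-s)\ge-1\}.$$
No other pair works for all $A$, $\beta$ and $G\succeq0$.

**Theorem 3.** Let $(\gamma,s)\notin\mathcal D$. There are $A$, $\beta>0$ and a finite union of polyhedra $Q$ for which the equivalence in Theorem 1 fails with $C=\{0\}$ and $G=0$. If $\gamma+s\ne0$, the problem can be chosen consistent and with an unbounded sequence.

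*Proof.* In the first two cases take $A=1$ and $a=\beta/(2+\beta)$. Then $v^k=a\xi^k$ for $k\ge1$. Any pair $(\xi^0,y^0)$ is realized by a starting point with $v^0=a\xi^0$.

**Case 1: $\sigma<0$ or $\sigma>2$.** For $Q=\{0\}$ and $y^0=0$, (3.2) gives $\xi^{k+1}=(1-\sigma a)\xi^k$. This is unbounded when $a$ is close to $1$ and $\xi^0\ne0$.

**Case 2: $\kappa=-(1-\gamma)(1-s)>1$.** For $Q=\mathbb R$ we have $y^{k+1}=((1+s)a-1)\xi^k+(1-s)y^k$. Together with (3.2), this is a linear iteration for $(\xi^k,y^k)$ with characteristic polynomial
$$\zeta^2-\big(1-\sigma(1-a)-\kappa a\big)\zeta-\kappa a .$$
Its value at $\zeta=-1$ is $2-\sigma(1-a)-2\kappa a$, which is negative when $a$ is close to $1$. Hence there is an eigenvalue less than $-1$.

**Case 3: $\sigma=0$.** For $A=0$ and $Q=\{1\}$, the sequence $\{\omega^k\}_{k\ge1}$ is constant, although $\operatorname{range}A$ misses $\operatorname{conv}Q$.

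**Case 4: $\sigma=2$.** Take $A=0\in\mathbb R^{2\times1}$. Then $y^{k+1}\in P_Q(w^k)$ and $w^{k+1}=w^k-2y^{k+1}$. Let $e_1,e_2,e_3$ be unit vectors at mutual angles of $120^\circ$. Let $Q$ consist of the origin and the three lines $\langle e_i,y\rangle=1$.

Suppose that the numbers $c_i=\langle w^k,e_i\rangle$ are, after relabeling,
$$(c_1,c_2,c_3)=\big(-N,\ -N-\tfrac32,\ 2N+\tfrac32\big),\qquad N\ge1 .$$
The first line is the unique nearest piece, so $w^{k+1}=-w^k+2(c_1-1)e_1$. The new numbers are
$$(c_1-2,\ c_3+1,\ c_2+1)=\big(-N-2,\ 2N+\tfrac52,\ -N-\tfrac12\big).$$
Up to order, this is the same triple with $N+\frac12$ in place of $N$. Thus $\|w^k\|\to\infty$. □

## 5. Examples

In the following three examples $G=0$, the penalty $\beta>0$ is arbitrary, and (1.1) is consistent.

**Example 1** (Polyhedra cannot be replaced by convex semi-algebraic sets in Theorem 1). Let $D_\pm$ be the closed unit discs centered at $(\pm2,1)$. Take
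$$A=(1,0,0)^T,\qquad C=[0,3],\qquad Q=\{0\}\cup\big(\{3\}\times(D_+\cup D_-)\big).$$
Let $0<\sigma<2$, $x^0=3$ and $\lambda^0=0$, and identify $W$ with $\mathbb R^2$.

For every $w$, we have $d^2_{D_+\cup D_-}(w)\le\|w\|^2+4<\|w\|^2+9$. By induction, the origin is never selected, $x^k=3$ and $P_Vu^k=0$. Moreover,
$$w^{k+1}=w^k-\sigma q^{k+1},\qquad q^{k+1}\in P_{D_+\cup D_-}(w^k).$$
The second coordinate $w_2^k$ is nonpositive and nonincreasing.

Suppose that $\{w^k\}$ is bounded. Then $q_2^k\to0$, so $|q_1^k|\to2$. Since $q^{k+1}$ is the radial projection of $w^k$ onto one of the two circles, $w_1^k-q_1^{k+1}\to0$. It follows that $|w_1^k|\to2$ and also $|w_1^{k+1}|\to2|1-\sigma|<2$, a contradiction. Hence the multiplier is unbounded.

**Example 2** (Semi-algebraicity cannot be omitted from Theorem 2(1)). Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Put
$$\zeta=\tfrac54e^{2\pi i/3},\qquad\Lambda(t,z)=(\tfrac54t,\zeta z),\qquad q=(1,10^{-1/2}).$$
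Take $C=\{0\}$, $(\gamma,s)=(0,1)$ and the closed set $Q=\{0\}\cup\{\Lambda^jq:j\in\mathbb Z\}$.

For any $a_1,a_2\in(0,1)$ there is an invertible diagonal $A$ for which the matrix $M$ of Lemma 3 equals $\operatorname{diag}(a_1,a_2,a_2)$. Start with $v^0=M\xi^0$. Then $\chi^k=v^k-u^k=(2M-I)\xi^k$ satisfies
$$y^{k+1}\in P_Q(\chi^k),\qquad\chi^{k+1}=(I-M)\chi^k+(2M-I)y^{k+1}.$$
Choose $\chi^0=(\Lambda-I+M)^{-1}(2M-I)q$. The map $\Lambda$ is a similarity that preserves $Q$ and commutes with $M$. So if $P_Q(\chi^0)=\{q\}$, then $\chi^k=\Lambda^k\chi^0$, and $y^{k+1}=\Lambda^kq$ grows geometrically.

Since $q$ is isolated in $Q$, the condition $P_Q(\chi^0)=\{q\}$ is open. It therefore suffices to check it in the limit $(a_1,a_2)=(1,0)$, where $\chi^0=(4/5,\ 10^{-1/2}/(1-\zeta))$. With $\tau=(5/4)^j$,
$$\|\Lambda^jq-\chi^0\|^2-\|q-\chi^0\|^2=(\tau-1)\big(\tau-\tfrac35\big)+\tfrac1{10}\big(\tau^2-c_j\tau-\tfrac9{61}\big).$$
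Here $c_j=\frac{52}{61},\frac4{61},-\frac{56}{61}$ for $j\equiv0,1,2\pmod3$, respectively, and the origin corresponds to $\tau=0$. The right side is at least
$$(\tau-1)\big(\tfrac{11}{10}\tau-\tfrac35+\tfrac9{610}\big),$$
which is positive for $\tau>1$ and for $0\le\tau\le(4/5)^3$. For $j=-1$ and $j=-2$, direct substitution gives values larger than $0.08$ and $0.007$. Thus the classical ADMM diverges when $(a_1,a_2)$ is close to $(1,0)$.

**Example 3** (The recession condition cannot be omitted from Theorem 1 or Corollary 1). Identify $\mathbb R^2$ with $\mathbb C$. Take $A=(1,0)^T$, $C=\mathbb R$, $(\gamma,s)=(0,1)$ and $P_Vu^0=0$. Let $Q$ be the union of the line $\mathbb Re^{-i\pi/6}$ and the two rays $\pm([0,\infty)-i)$. The point $\chi^k=v^k-u^k$ satisfies
$$y^{k+1}\in P_Q(\chi^k),\qquad\chi^{k+1}=\overline{y^{k+1}}+i\operatorname{Im}\chi^k .$$
For large $|\chi|$ with $0^\circ\le\arg\chi<180^\circ$, comparing distances shows that only two kinds of steps occur:

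- a ray step $\chi\mapsto\chi+i\operatorname{sign}(\operatorname{Re}\chi)$, possible only if $\arg\chi\le76^\circ$ or $\arg\chi\ge164^\circ$;
- a line step $\chi\mapsto\frac{\sqrt3}2e^{i\pi/6}\chi$, possible only if $74^\circ\le\arg\chi\le166^\circ$.

Both kinds increase the argument. Start with $0^\circ\le\arg\chi\le16^\circ$ and $|\chi|$ large, and follow the orbit until its argument first reaches $180^\circ$ or more. At that time the argument is at most $196^\circ$.

Ray steps preserve the real part. The initial run of ray steps therefore multiplies $|\chi|$ by at least $\cos16^\circ/\cos74^\circ$. There are then at most four line steps, and at most one further run of ray steps, which multiplies $|\chi|$ by at least $\cos16^\circ$. The total factor is at least
$$\frac9{16}\cdot\frac{\cos^216^\circ}{\cos74^\circ}>1.8 .$$
Since $Q=-Q$, the argument repeats on every half-turn. The sequence is unbounded, although $\operatorname{range}A\cap Q=\{0\}$.

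## 6. Conclusions

Under Assumption 1, boundedness of PSRADMM for a finite union of polyhedra $Q$ depends only on whether the range of $A$ meets $\operatorname{conv}Q$. The penalty, the regularizer and the starting point play no role. For bounded $C$, the step sizes with this property are exactly those in $\mathcal D$. When $A$ has full row rank, semi-algebraicity of $Q$ already gives boundedness for every penalty.

These results concern boundedness and do not assert convergence. We have not determined which further step sizes become admissible under a lower bound on $G$. We also do not know whether Theorem 2(2) remains true when the cone is replaced by an arbitrary closed semi-algebraic set.
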